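# Q-Learning While Stopping: Horizon-Free Regret from Linear Realizability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for Q-learning in optimal stopping assumes that the learner watches an ergodic trajectory that is never stopped. This paper treats a learner that pays for its decisions and sees nothing after it stops. The only structural assumption is that the optimal Q-function is in the span of $d$ basis functions. We construct a matrix gain Q-learning algorithm that uses $O(d^2)$ operations per state examined and has regret $\tilde O(d\sqrt K)$ over $K$ episodes. The horizon $1/(1-\beta)$ enters only through a logarithm. No mixing, coverage or Bellman completeness condition is needed, and the rate is minimax optimal when the learner also selects the initial state. For $J$ successive stopping decisions with controlled dynamics the regret is $\tilde O(d^J\sqrt K)$, and a factor $d^{\Omega(J)}$ is unavoidable. The exponential difficulty of learning with a linear Q-function is therefore governed by the number of interventions, and not by the horizon.

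## I. INTRODUCTION

Let $\{X_n\}$ be a Markov chain on a general state space $\mathsf X$, with running cost $c$, terminal cost $c_s$ and discount factor $\beta$. The optimal stopping problem is to choose a stopping time $\tau$ that minimizes

$$
\mathsf E\Big[\sum_{n<\tau}\beta^n c(X_n)+\beta^\tau c_s(X_\tau)\Big].\tag{1}
$$

This is one of the few control problems for which Q-learning is known to converge with an arbitrary linear basis [2]. Chen, Devraj, Bušić and Meyn [1] introduced a matrix gain intended to make the convergence as fast as possible. They proposed their analysis as a first step towards more general settings.

That theory rests on a contraction in $L_2(\pi)$, where $\pi$ is the invariant measure. The contraction is available because the learner's decisions do not affect its data. When a machine is replaced or an experiment is terminated, however, stopping also ends the observations. The contraction is then lost, and every sample taken beyond the best stopping time has a price. We show that a matrix gain algorithm still learns efficiently in this situation.

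### A. Definitions & Problem Setup

Discounting is absorbed into the dynamics. The transition kernel $P$ may send the chain to an absorbing state $\partial$, at which all functions are zero. With $\mathsf E_x$ referring to the chain that is never stopped, we assume

$$
\mathsf E_x\sum_{n\ge0}\mathbb I\{X_n\ne\partial\}\le H,\qquad x\in\mathsf X.\tag{2}
$$

Problem (1) corresponds to killing with probability $1-\beta$ at each step, so that $H=1/(1-\beta)$. A finite horizon is covered by including time in the state.

We allow $J\ge1$ successive stopping decisions. The state space is a disjoint union of *stages* $\mathsf X_1,\dots,\mathsf X_J$, and $\mathsf X_0=\{\partial\}$. There are two options at $x\in\mathsf X_j$:

- *Continue:* pay $c(x)$ and move according to $P$, within $\mathsf X_j\cup\{\partial\}$.
- *Stop:* pay $c_s(x)$ and select the next state from a finite menu $\mathcal M(x)\subset\mathsf X_{j-1}$.

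An empty menu means that stopping is not allowed. Members of $\mathcal M(x)$ have empty menus, so at least one transition separates two stops. All data are measurable. The classical problem is the case $J=1$ with $\mathcal M(x)=\{\partial\}$.

Costs are normalized per episode:

$$
\mathsf E_x\sum_{n\ge0}|c(X_n)|\le1,\quad\text{and every policy has expected total cost in }[-1,1]\text{ from every }x.\tag{3}
$$

The value function $h^*$ and the Q-function satisfy the Bellman equations

$$
Q^*=c+Ph^*,\qquad h^*=\min(\bar c_s,Q^*),\qquad \bar c_s(x):=c_s(x)+\min_{y\in\mathcal M(x)}h^*(y),\tag{4}
$$

with $\min\emptyset=\infty$. By (3), the functions $Q^*$ and $h^*$, and the finite values of $\bar c_s$, lie in $[-1,1]$.

### B. Objective

A basis $\psi:\mathsf X\to\mathbb R^d$ is given, and $Q^\theta=\theta^\top\psi$. The kernel is unknown. At a state $x$ the learner sees $\psi(x)$, $c_s(x)$ and the basis vectors of the members of $\mathcal M(x)$. It sees $c(x)$ and the transition only if it continues.

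In episode $k$, the learner selects the initial state from a finite nonempty menu $\mathcal M_k\subset\mathsf X_J$, after seeing these data for each member. The menu may be a single state, and it may be chosen by an adversary who knows the past. The goal is to minimize

$$
\operatorname{Reg}(K)=\mathsf E\sum_{k=1}^K\Big(\text{total cost in episode }k-\min_{x\in\mathcal M_k}h^*(x)\Big).\tag{5}
$$

### C. Literature Survey

Q-learning for optimal stopping was introduced by Tsitsiklis and Van Roy [2]. Faster versions appear in [3], [4], [1], and finite-time bounds in [5]. These works use uncensored data from an ergodic chain, and their error bounds grow polynomially with $1/(1-\beta)$. The quality of regression-based stopping rules is studied in [6]. For general control problems with parameter-dependent training, the projected Bellman equation can have several solutions even when $Q^*$ is in the span of the basis [7].

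Most regret bounds with linear function approximation require more than linearity of $Q^*$. Examples are linear transition kernels [8], Bellman completeness [9], deterministic dynamics [10], or linearity of the value function as well [11]. Bounds with logarithmic dependence on the horizon are known for linear mixture models [12]. They are also known for linear MDPs, with a higher power of $d$ and without an efficient algorithm [13]. Linearity of $Q^*$ alone is exponentially hard in general [14], [15].

Stopping with partial feedback has been studied for independent offers [16], [17]. When $J=1$ and the initial state is given, an episode reveals the cost of every rule that stops earlier. Methods for feedback graphs [18] can then be applied to a net of parameters, but the net has size exponential in $d$. We know of no earlier polynomial-time algorithm with $\sqrt K$ regret for censored stopping under linearity of $Q^*$ alone.

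Several ingredients below are borrowed.

- The gain is a variant of the online Newton step [19].
- The confidence ellipsoids and the optimistic choice from a menu follow [20], [21].
- Randomization according to an estimated gap goes back to [22].
- Pathwise and Dirichlet-form analyses of temporal differences appear in [23], [24].
- Increasing weights are used in estimates for reflected backward equations [25].
- A vanishing on-policy mean temporal difference is used to bound performance in [26].

### D. Contributions

(i) A randomized stopping rule is introduced that restores the contraction property under censoring, state by state.

(ii) The temporal differences are weighted by their own accumulated squares. The variance of the update is then controlled by its mean, with no factor of $H$.

(iii) The resulting algorithm has regret $\tilde O(d\sqrt K)$ for $J=1$. It tolerates approximation error, and its regret is polylogarithmic in $K$ under a gap condition.

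(iv) For general $J$ the regret is $\tilde O(d^J\sqrt K)$. Lower bounds show that $d\sqrt K$ is optimal for $J=1$, and that the power of $d$ must grow linearly in $J$.

The algorithm is defined in Section II and the results are stated in Section III. The main theorem is proved in Section IV. Section V gives examples and Section VI concludes. The remaining proofs are in the Appendix.

## II. Q-LEARNING WITH CENSORED OBSERVATIONS

### A. Notation

Write $\|v\|_\Lambda^2=v^\top\Lambda v$. Each stage $j$ has its own parameter $\theta$, positive definite matrix $\Lambda$ and radius $\rho_j$. The number $\varepsilon\ge0$ bounds the approximation error. On $\mathsf X_j$, let $Q$ be $Q^\theta$ clipped to $[-2,2]$, and define

$$
w=\min\big(3,\ \varepsilon+\rho_j\|\psi\|_{\Lambda^{-1}}\big),\qquad 
\hat c_s(x)=\max\Big(-1,\ c_s(x)+\min_{y\in\mathcal M(x)}(Q-w)(y)\Big).\tag{6}
$$

The function $w$ is a confidence width, and $\hat c_s$ is an optimistic estimate of $\bar c_s$. In the classical problem $\hat c_s=c_s$. Next set

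$$
h=\min(\hat c_s,Q),\qquad \underline h=\min(\hat c_s,Q-w),\qquad a=Q-h,\qquad \phi=\min(1,a/w).\tag{7}
$$

Thus $a$ is the estimated loss from continuing. The learner stops at $x$ with probability $\phi(x)$. Since $a\le3$ and $w\le3$, we always have $a\le3\phi$.

### B. The Algorithm

The part of an episode spent in one stage is called a *run*. Time is counted from zero in each run, and $\tau$ denotes its final time. The number $B$ bounds the basis and the true parameter; see Assumption A3.

**Algorithm 1.** *Input:* constants $L,\eta,\rho_1,\dots,\rho_J$. Initialize $\theta=0$ and $\Lambda=B^{-2}I$ in every stage. In episode $k$:

1. Freeze the functions (6)–(7). Start a run in stage $J$ with menu $\mathcal M=\mathcal M_k$.

2. In a run, select $X_0\in\arg\min_{\mathcal M}\underline h$ and put $\omega_0=1$. For $n=0,1,\dots$, apply the first rule that is relevant.
   - If $X_n=\partial$, the episode ends.
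   - If $|Q^\theta(X_n)|>2$ or $\omega_n\ge2$, the run ends with an *alarm*. The learner continues until $\partial$ and ignores the remaining data of the episode.
   - With probability $\phi(X_n)$, the learner *stops* and the run ends. If the stage is $j>1$, a run in stage $j-1$ starts with menu $\mathcal M(X_n)$.
   - Otherwise the learner continues and computes
$$
D_{n+1}=c(X_n)+h(X_{n+1})-Q(X_n),\qquad \omega_{n+1}=\omega_n+D_{n+1}^2/L .
$$

3. For each run, put $b_0=1$ and $b_n=\phi(X_n)$ for $n\ge1$. Form
$$
g=\sum_{n<\tau}\omega_n\psi(X_n)D_{n+1}-216\,\mathbb I\{|Q^\theta(X_\tau)|>2\}\frac{\psi(X_\tau)}{Q^\theta(X_\tau)},\qquad
W=\sum_{n<\tau}b_n\psi(X_n)\psi(X_n)^\top .
$$
Then update the stage of that run, in this order:
$$
\Lambda\leftarrow\Lambda+\eta^2gg^\top+\tfrac{\eta}{32}W,\qquad \theta\leftarrow\theta+\eta\Lambda^{-1}g.\tag{8}
$$

### C. Discussion

Recursion (8) is a matrix gain Q-learning update in the sense of [1], applied once per run. The gain is symmetric, unlike the Zap gain, and it also defines the confidence width. No projection or optimization over parameters is required. With rank-one updates of $\Lambda^{-1}$, the work is $O(d^2)$ for each visited state and each menu entry. The memory is $O(Jd^2)$.

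The weights $\omega_n$ measure time by accumulated variance instead of by the number of steps. Alarms keep the weights and predictions bounded, and we will see that they are rare.

If $\beta$ represents an interest rate and the chain is not actually killed, the learner can simulate the killing time. It learns from the data up to that time and keeps following the same rule afterwards. The expected cost is then exactly the discounted cost.

## III. ASSUMPTIONS AND MAIN RESULTS

### A. Preliminaries

Define the errors

$$
e=Q-Q^*,\qquad u=h-h^*,\qquad \delta=\bar c_s-\hat c_s,
$$

with $\delta=0$ where stopping is not allowed. The true loss from continuing is $a^*=Q^*-h^*\ge0$. Note that $e-u=a-a^*$.

The classical theory uses the bound $|u|\le|e|$. The first lemma improves it by the factor $1-\phi$, which is the probability that the next transition is observed.

**Lemma 3.1.** Suppose that $|e|\le w$ on $\mathsf X_j\cup\mathsf X_{j-1}$. Then $0\le\delta\le2$ on $\mathsf X_j$, and the following hold there.

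(i) If $\delta=0$, then $|u|\le(1-\phi)|e|$. In general, $p:=\big(u^2-(1-\phi)^2e^2\big)^+$ satisfies

$$
p\le\lambda\,\phi(1-\phi)w^2+16\lambda^{-1}\phi\,\delta^2\qquad\text{for all }\lambda\in(0,1].
$$

(ii) $0\le h^*-\underline h\le3(1-\phi)w+\phi\delta$. ∎

Within a run, a subscript $n$ denotes evaluation at $X_n$. Expectations are conditional on the history up to the choice of $X_0$. Let $I_n$ indicate that the stopping coin is tossed at time $n$. Define

$$
\xi_0=0,\qquad \xi_{n+1}=h^*(X_{n+1})-Ph^*(X_n),\qquad \sigma^2=P(h^{*2})-(Ph^*)^2 .
$$

The second lemma shows that several sums are of order one, however long the run is.

**Lemma 3.2.** In every run, the random variable

$$
U=\frac\tau H+\sum_{n\le\tau}\big(|c(X_n)|+a_n^*+\sigma_n^2+\xi_n^2+I_n\phi_n\big)
$$

satisfies $\mathsf E\exp(U/42)\le2$. ∎

### B. Assumptions & Main Result

**Assumption A1:** The lifetime bound (2) holds.

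**Assumption A2:** The costs satisfy (3).

**Assumption A3:** The first basis function equals one on $\mathsf X$, and $\|\psi(x)\|\le B$ for all $x$. For each stage $j$ there is a vector $\theta^*$ with $\|\theta^*\|\le B$ and $|Q^{\theta^*}-Q^*|\le\varepsilon$ on $\mathsf X_j$.

The constant function can always be appended to the basis. Nothing is assumed about $PQ^\theta$, or about the Q-function of any policy other than the optimal one.

For $K\ge3$, put $\ell=\log(KHB)$ and

$$
L=C_1\log K,\qquad \eta=\frac1{C_2L},\qquad \rho_1^2=C_3\big(d\ell+\eta KH\varepsilon^2\big),\qquad \rho_j=C_3d\ell\,\rho_{j-1}\quad(j\ge2).\tag{9}
$$

**Theorem 3.3.** There are absolute constants $C_1,C_2,C_3,C$ such that, under A1–A3, Algorithm 1 has the following properties.

(i) For every $J\ge1$,

$$
\operatorname{Reg}(K)\le C\,(Cd\ell)^{J-1}\Big(d\ell\sqrt{K\log K}+K\varepsilon\sqrt{dH\ell}\Big).
$$

In particular, if $J=1$ and $\varepsilon=0$, then

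$$
\operatorname{Reg}(K)\le C\,d\,\sqrt{K\log K}\,\log(KHB).
$$

(ii) Suppose that $J=1$, $\varepsilon=0$ and each $\mathcal M_k$ is a single state. Suppose also that $|Q^*-c_s|\ge\Delta$ wherever stopping is allowed, for some $\Delta\in(0,1]$. Then

$$
\operatorname{Reg}(K)\le C\,d^2\ell^2\log K/\Delta .
$$

The algorithm does not need to know $\Delta$. ∎

### C. Optimality

**Theorem 3.4.** Let $d\ge3$. For every learning algorithm there are problems satisfying A1–A3, with $\varepsilon=0$ and $H=B=2$, as follows.

(i) If $K\ge d^2$, there is a problem with $J=1$ and $\operatorname{Reg}(K)\ge(d-2)\sqrt K/16$.

(ii) If $K\ge d^2$, there is a problem with $J=1$, singleton initial menus, and $\operatorname{Reg}(K)\ge\sqrt{(d-2)K}/64$.

(iii) If $d\ge1296\,J\log d$ and

$$
K\le\frac14\Big(\frac{d}{144\,J\log d}\Big)^{J/2},
$$

there is a problem with $J$ stages and $\operatorname{Reg}(K)\ge K/2$. ∎

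Parts (i) and (ii) are standard bandit constructions; compare [20]. Part (iii) adapts the constructions of [14], [15].

By (i), Theorem 3.3 is minimax optimal for $J=1$, up to logarithms. As for linear bandits, this lower bound uses menus of size exponential in $d$. With singleton menus, a factor $\sqrt d$ remains between the two bounds.

For fixed $J$, the number of episodes needed to bring the average regret below $1/2$ lies between $d^{J/2}$ and $d^{2J}$, up to logarithms.

## IV. PROOF OF THEOREM 3.3

### A. Overview of the Proof

Write $\tilde\theta=\theta-\theta^*$. A run in stage $j$ is *valid* if, at the start of the episode, $\|\tilde\theta\|_\Lambda\le\rho_i$ in every stage $i\le j$. Lemma 3.1 applies to valid runs.

The proof has three steps. First, in a valid run the update points towards $\theta^*$ on average, and its second moment in that direction is bounded in terms of its mean. Second, this keeps all runs valid with high probability. Third, the regret is expressed through the sum of the temporal differences, which is controlled by the constant basis function.

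Put $\bar\rho_j=\rho_j/\sqrt\eta$. Since $\operatorname{Reg}(K)\le2K$, part (i) is trivial unless $H\varepsilon^2\le1/4$. We assume this from now on.

The constants $C_1\ge432$, $C_2$ and $C_3$ are chosen sufficiently large, in that order. In the lemmas, $C$ is an absolute constant that does not depend on them.

### B. Regret Analysis

For a run, let $\mathsf A$ and $\mathsf T$ indicate that it ends with an alarm and with a stop, respectively. Define

$$
Y=-g^\top\tilde\theta,\qquad N=\tilde\theta^\top W\tilde\theta,\qquad 
\chi=\mathsf E\sum_{n<\tau}b_nw_n^2,\qquad \kappa=\mathsf E[\mathsf T\delta_\tau^2].
$$

For a number $\lambda\in(0,1]$, to be fixed later, put

$$
\nu=H\varepsilon^2+K^{-1}+\lambda\chi+\kappa/\lambda .
$$

**Lemma 4.1.** In a valid run there are random variables $S\ge0$ and $U'\ge U$ with the following properties, where $\mu=\mathsf ES$.

(i) $S\ge u_0^2+L^{-1}\sum_{n<\tau}D_{n+1}^2u_{n+1}^2$, and $\mathsf A\le S/108+\mathbb I\{U>L/4\}$. An alarm at time zero implies $S\ge108$.

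(ii) $S+N+|Y|\le C(L+U')$, and

$$
\mathsf E\big[(L+U')^2\,\mathbb I\{U'>L/4\}\big]\le CK^{-3}.\tag{10}
$$

(iii) $2\,\mathsf EY\ge\mu/2-C\nu$, $\quad\mathsf EN\le2\mu+2\nu$, $\quad\mathsf E[Y^2+N^2]\le CL(\mu+\nu)$. ∎

Now fix a stage, and let the subscript $k$ refer to its run in episode $k$. Thus $\theta_k,\Lambda_k$ are the values used in that episode. If the stage is not reached, all quantities attached to the run are zero. In an invalid run we set $\mu=\kappa=\nu=0$ and $U'=U$. Let

$$
q_k=\tilde\theta_k^\top(\Lambda_{k+1}-\Lambda_k)\tilde\theta_k=\eta^2Y_k^2+\eta N_k/32 .
$$

**Lemma 4.2.** There is an event $\Omega_0$, of probability at least $1-CJ/K^2$, on which all runs are valid. On this event, in each stage $j$,

$$
\|\tilde\theta_{K+1}\|^2_{\Lambda_{K+1}}+\sum_kq_k\le\rho_j^2,\qquad 
\sum_k\mu_k\le8\bar\rho_j^2,\qquad \sum_k(\chi_k+\kappa_k)\le Cd\ell\,\bar\rho_j^2 .
$$

∎

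The regret charged to a run with entry menu $\mathcal M$ is

$$
\mathcal R=\Big(h^*(X_0)-\min_{\mathcal M}h^*\Big)+\sum_{n<\tau}a_n^*+\mathsf T\,(\bar c_s-h^*)(X_\tau)+2\mathsf A .
$$

Let $g^{(1)}$ denote the first coordinate of $g$.

**Lemma 4.3.** $\operatorname{Reg}(K)$ is at most the expected sum of $\mathcal R$ over all runs. In every run, $\mathcal R+|g^{(1)}|\le C(1+U)$. In a valid run,

$$
\mathsf E\mathcal R\le\mathsf Eg^{(1)}+C\big(\sqrt\mu+\mu+\sqrt\chi+\sqrt\kappa+K^{-1}\big).\tag{11}
$$

Under the conditions of Theorem 3.3 (ii), a valid run also satisfies

$$
\mathsf E\mathcal R\le C(\mu+\chi)/\Delta+C/K.\tag{12}
$$

∎

*Proof of Theorem 3.3.* For part (i) we show that

$$
\operatorname{Reg}(K)\le C\bar\rho_J\sqrt{Kd\ell}+CJ^{3/2}L.\tag{13}
$$

Substituting (9) then gives the stated bound. If $\bar\rho_J^2>K$, then (13) is trivial, so assume $\bar\rho_J^2\le K$.

Fix a stage $j$. Apply (11) to its valid runs, and keep $\mathcal R$ itself for the others. The expected regret of the stage is then bounded by the expectation of a sum of $K$ terms. Each term has $L_2$ norm at most $CL$. By Cauchy–Schwarz, the complement of $\Omega_0$ contributes at most $CL\sqrt J$.

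On $\Omega_0$, Lemma 4.2 and Cauchy–Schwarz give

$$
\sum_k\big(\sqrt{\mu_k}+\mu_k+\sqrt{\chi_k}+\sqrt{\kappa_k}+K^{-1}\big)\le C\bar\rho_j\sqrt{Kd\ell}.
$$

It remains to bound $\sum_kg_k^{(1)}$. By (8),

$$
\eta\sum_kg_k=\Lambda_{K+1}\tilde\theta_{K+1}-\Lambda_1\tilde\theta_1-\sum_k(\Lambda_{k+1}-\Lambda_k)\tilde\theta_k .
$$

Take the first coordinate and apply Cauchy–Schwarz. Since $\|\tilde\theta_1\|_{\Lambda_1}\le1\le\rho_j$, on $\Omega_0$ we obtain

$$
\eta\sum_kg_k^{(1)}\le\sqrt{\Lambda_{K+1}(1,1)}\,\Big(\|\tilde\theta_{K+1}\|_{\Lambda_{K+1}}+\big(1+\textstyle\sum_kq_k\big)^{1/2}\Big)\le3\rho_j\sqrt{\Lambda_{K+1}(1,1)} .
$$

In every run $|g^{(1)}|\le C(1+U)$ and $W(1,1)\le1+U$. Lemma 3.2 therefore gives

$$
\mathsf E\Lambda_{K+1}(1,1)\le1+C\eta K .
$$

Because $1/\eta\le CK$, this term contributes at most $C\bar\rho_j\sqrt K$. The radii grow geometrically in $j$, so summing over the stages proves (13).

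For part (ii), use (12) in place of (11). Lemma 4.2 gives

$$
\operatorname{Reg}(K)\le Cd\ell\,\bar\rho_1^2/\Delta+CL,
$$

and $\bar\rho_1^2\le Cd\ell\log K$ when $\varepsilon=0$. ∎

## V. EXAMPLES

**Frequent exercise dates.** Take $J=1$, $c=0$ and a bounded payoff, as for an American put. As the time between exercise dates shrinks, $\beta$ tends to one. If $Q^*$ remains in the span of $d$ basis functions, the regret bound grows only logarithmically. The price process need not be recurrent.

**Control with a budget of interventions.** Consider a Markov decision process with a default action, in which other actions may be used at most $m$ times per episode. Include the remaining budget in the state, and let stage $j$ consist of the states with budget $j-1$.

Represent a non-default action at $x$ by a free stop, followed by selection of the corresponding state–action pair. That pair is a state of the next stage, and it carries the cost and transition law of the action. Then $J=m+1$, and A3 is the usual linearity of the optimal state–action value function.

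Under A1–A2, Theorem 3.3 gives regret $\tilde O(d^{m+1}\sqrt K)$ for fixed $m$. The dynamics may be stochastic and may depend arbitrarily on the actions, and the bound does not involve the number of actions. This class includes swing options, impulse control with a bounded number of impulses, and maintenance with a bounded number of repairs.

## VI. CONCLUSION

Optimal stopping remains tractable with a linear Q-function when the learner acts on its estimates and loses the data that follow. Up to logarithms, its minimax regret is that of a linear bandit, and a matrix gain recursion attains it. With several stopping decisions, the power of $d$ is proportional to their number, while the horizon still enters logarithmically.

Three questions remain open. Can $\tilde O(\sqrt{dK})$ regret be attained in polynomial time when the initial state is given? What is the exact power of $d$ for $J\ge2$? Can the present guarantees be combined with the asymptotic covariance sought in [1]?

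## APPENDIX

Within a run, let $\mathcal F_n$ contain the states up to time $n$ and the coins tossed before time $n$. Then $I_n$ and the event $\{n\le\tau\}$ are $\mathcal F_n$-measurable, and

$$
\mathsf P(n<\tau\mid\mathcal F_n)=I_n(1-\phi_n).\tag{14}
$$

We use the bounds $|e|,|u|\le3$, $|\xi_n|\le2$ and $|D_n|\le5$. The weights are nondecreasing, with $1\le\omega_n<2$ whenever $I_n=1$, and $\omega_\tau\le3$.

### Proof of Lemma 3.1

For $y\in\mathcal M(x)$ we have $h^*(y)=Q^*(y)\ge(Q-w)(y)$. Hence $-1\le\hat c_s\le\bar c_s\le1$ wherever stopping is allowed. This gives $0\le\delta\le2$.

(i) If $a=0$, then $\phi=0$ and $h=Q=\min(\bar c_s,Q)$. So $|u|\le|e|$ and $p=0$.

If $a>0$, then $h=\hat c_s=Q-a$, and therefore

$$
u=\max(-\delta,\ e-a).\tag{15}
$$

Suppose that $u>0$. Then $a<e\le w$, so $a=\phi w\ge\phi e$. Thus $u\le(1-\phi)e$ and $p=0$.

Suppose that $u\le0$. Then $|u|\le\delta$ and $|u|\le a+|e|$. The first bound settles the case $\delta=0$. It also gives $p\le2\phi\delta^2$ when $\phi>1/2$. When $\phi\le1/2$, the second bound gives

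$$
|u|-(1-\phi)|e|\le a+\phi|e|\le2\phi w .
$$

Hence $p\le4\phi w\delta\le8\phi(1-\phi)w\delta$. Now use $8w\delta\le\lambda w^2+16\delta^2/\lambda$.

(ii) The lower bound follows from $\hat c_s\le\bar c_s$ and $Q-w\le Q^*$. For the upper bound there are three cases.

- If $a\ge w$, then $\phi=1$ and $\underline h=\hat c_s$, so $h^*-\underline h\le\delta$.
- If $a=0$, then $\underline h=Q-w$, so $h^*-\underline h\le Q^*-\underline h\le2w$.
- If $0<a<w$, then again $\underline h=Q-w$ and $Q^*-\underline h\le2w$. Also $\bar c_s-\underline h=\delta+(1-\phi)w$. Combine these using $h^*\le\phi\bar c_s+(1-\phi)Q^*$. ∎

### Proof of Lemma 3.2

By (2), $\mathsf E_x\sum_n(Pf-f)(X_n)=-f(x)$ for every bounded $f$ that vanishes at $\partial$. Since $a^*=c+Ph^*-h^*$, it follows that $\mathsf E_x\sum_na^*(X_n)\le2$. Moreover,

$$
\sigma^2\le P(h^{*2})-h^{*2}+2|h^*-Ph^*|\le P(h^{*2})-h^{*2}+2(|c|+a^*),
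$$

so $\mathsf E_x\sum_n\sigma^2(X_n)\le6$. The quantity $\mathsf E[\sum_{i\ge n}I_i\phi_i\mid\mathcal F_n]$ is the conditional probability of a stop at or after time $n$, so it is at most one.

Now $U\le\sum_ny_n$, where

$$
y_n=\mathbb I\{n\le\tau\}\big(H^{-1}\mathbb I\{X_n\ne\partial\}+|c(X_n)|+a_n^*+\sigma_n^2+\xi_n^2+I_n\phi_n\big).
$$

This sequence is adapted and nonnegative, and

$$
\mathsf E\Big[\sum_{i\ge n}y_i\,\Big|\,\mathcal F_n\Big]\le1+1+2+6+10+1=21 .
$$

Successive conditioning gives

$$
\mathsf EU^m\le m!\,\mathsf E\sum_{n_1\le\dots\le n_m}y_{n_1}\cdots y_{n_m}\le m!\,21^m .
$$

Summing the exponential series proves the lemma. ∎

### Proof of Lemma 4.1

*Step 1: an energy identity.* Put $\zeta=Q^{\theta^*}-Q^*$ and

$$
z_n=e_n-u_{n+1}=\xi_{n+1}-D_{n+1}.
$$

There is no clipping at times $n<\tau$, so $\psi(X_n)^\top\tilde\theta=e_n-\zeta_n$. Therefore

$$
2Y=2\sum_{n<\tau}\omega_n(e_n-\zeta_n)(z_n-\xi_{n+1})+F,\qquad 
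F=432\,\mathbb I\{|Q^\theta(X_\tau)|>2\}\Big(1-\frac{Q^{\theta^*}(X_\tau)}{Q^\theta(X_\tau)}\Big).
$$

Since $\varepsilon\le1/2$, we have $|Q^{\theta^*}|\le3/2$. So $108\le F\le756$ when the indicator equals one.

We have $2e_nz_n=z_n^2+e_n^2-u_{n+1}^2$. Summation by parts gives

$$
\sum_{n<\tau}\omega_n(e_n^2-u_{n+1}^2)=u_0^2+\frac1L\sum_{n<\tau}D_{n+1}^2u_{n+1}^2+\sum_{n\le\tau}\omega_n\big(\mathbb I\{n<\tau\}e_n^2-u_n^2\big).
$$

Define $s=(1-\phi)e^2-u^2+p$. By the definition of $p$,

$$
s\ge\phi(1-\phi)e^2.\tag{16}
$$

If $n\le\tau$ and $I_n=0$, then $n=\tau$, and either there is an alarm or $u_\tau=0$. Consequently

$$
2Y=S+M-\sum_nI_n\omega_np_n-\mathsf A\,\omega_\tau u_\tau^2-2\sum_{n<\tau}\omega_n\zeta_nz_n,\tag{17}
$$

where

$$
S=u_0^2+\sum_{n<\tau}\Big(\omega_nz_n^2+\frac{D_{n+1}^2u_{n+1}^2}{L}\Big)+\sum_nI_n\omega_ns_n+F,
$$

$$
M=\sum_n\omega_ne_n^2\big(\mathbb I\{n<\tau\}-I_n(1-\phi_n)\big)-2\sum_{n<\tau}\omega_n(e_n-\zeta_n)\xi_{n+1}.
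$$

Every term of $S$ is nonnegative. By (14), $M$ is the final value of a martingale in which coins and transitions are revealed alternately.

*Step 2: alarms.* If $|Q^\theta(X_\tau)|>2$, then $S\ge F\ge108$. This covers every alarm at time zero. If $\omega_\tau\ge2$ and $U\le L/4$, then

$$
S\ge\sum_{n<\tau}z_n^2\ge\frac12\sum_{n<\tau}D_{n+1}^2-\sum_{n<\tau}\xi_{n+1}^2\ge\frac L4\ge108 .
$$

This proves (i).

In (17), use $\omega_\tau u_\tau^2\le27$ and $2|\zeta z|\le z^2/4+4\varepsilon^2$. We obtain

$$
|2Y-S-M|\le\frac S2+R,\qquad R:=2\sum_nI_np_n+8\varepsilon^2\tau+27\,\mathbb I\{U>L/4\}.\tag{18}
$$

*Step 3: tails.* Lemma 3.1 with $\lambda=1$ gives $p\le C\phi$. Also

$$
e^2-u^2=(e+u)(a-a^*)\le6(3\phi+a^*),\qquad \sum_{n<\tau}z_n^2\le4L+2U .
$$

Together with $\sum_{n<\tau}b_n\le1+U$ and $\varepsilon^2\tau\le U$, these bounds show that

$$
S+N+R\le C(L+U).\tag{19}
$$

The increments of $M$ are bounded by $28$, and its predictable variation satisfies $\langle M\rangle\le CU$. In particular $\mathsf EM=0$. For $|t|\le1/28$ we have $\mathsf E\exp(tM-t^2\langle M\rangle)\le1$. Cauchy–Schwarz then gives

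$$
\mathsf E\exp(tM/2)\le\big(\mathsf E\exp(Ct^2U)\big)^{1/2}.
$$

By Lemma 3.2, the variable $U'=U+|M|$ satisfies $\mathsf E\exp(U'/C)\le C$. This implies (10) once $C_1$ is large. The rest of (ii) follows from (18) and (19).

*Step 4: moments.* By (14),

$$
\mathsf E\sum_nI_n\phi_n(1-\phi_n)w_n^2\le\chi,\qquad \mathsf E\sum_nI_n\phi_n\delta_n^2=\kappa.\tag{20}
$$

Lemma 3.1 and (10) now give $\mathsf ER\le C\nu$. By (18), $2\,\mathsf EY\ge\mu/2-C\nu$.

Next, $(1-\phi_0)e_0^2\le u_0^2+s_0$. For $n\ge1$, equations (14) and (16) give

$$
\mathsf E\big[\mathbb I\{n<\tau\}\phi_ne_n^2\big]\le\mathsf E[I_ns_n].
$$

Hence $\mathsf E\sum_{n<\tau}b_ne_n^2\le\mu$, and so $\mathsf EN\le2\mu+2H\varepsilon^2$.

To bound the variance, write

$$
e_n\xi_{n+1}=u_{n+1}D_{n+1}+z_n(u_{n+1}+\xi_{n+1}).
$$

It follows that $e_n^2\xi_{n+1}^2\le2u_{n+1}^2D_{n+1}^2+50z_n^2$. The increasing weights were chosen so that the first term on the right appears in $S$. The coin increment at time $n$ has conditional variance

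$$
I_n\omega_n^2e_n^4\phi_n(1-\phi_n)\le CI_ns_n .
$$

Therefore $\mathsf EM^2\le C(L\mu+H\varepsilon^2)$.

Finally, (19) and (10) show that each $V\in\{S,N,R\}$ satisfies $\mathsf EV^2\le CL\,\mathsf EV+C/K$. Combining these bounds with (18) proves the last inequality in (iii). ∎

### Proof of Lemma 4.2

*Step 1: an exponential bound.* In a valid run put

$$
Z=2q-2\eta Y,\qquad Z'=Z\,\mathbb I\{U'\le L\},
$$

and put $Z=Z'=0$ otherwise. For $C_2$ large, Lemma 4.1 gives

$$
\mathsf EZ\le\eta(-\mu/4+C\nu),\qquad |Z'|\le\min\big(1,\,4\eta(|Y|+N)\big),
$$

$$
\mathsf EZ'^2\le\eta(\mu+\nu)/8,\qquad \mathsf E|Z-Z'|\le C/K .
$$

Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, we conclude that

$$
\log\mathsf E\exp(Z')\le-\eta\mu/8+C\eta\nu+C/K.\tag{21}
$$

*Step 2: the event $\Omega_0$.* Let $t_k=\frac\eta{32}\operatorname{tr}(\Lambda_k^{-1}W_k)$. Write $\mathsf E_k$ for the conditional expectation at the start of run $k$. Define $\Omega_0$ by the following requirements, in every stage.

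(a) $U_k'\le L$ for all $k$.

(b) For all $k\le K$,

$$
\sum_{i\le k}(Z_i'+\eta\mu_i/8)\le C\eta\sum_{i\le k}\nu_i+C\log K .
$$

(c) For both $y_k=\min(1,t_k)$ and $y_k=\frac14\mathbb I\{\text{run }k\text{ is valid}\}\,\mathsf T\delta_\tau^2$,

$$
\sum_k\mathsf E_ky_k\le2\sum_ky_k+4\log K .
$$

Each requirement fails with probability at most $C/K^2$. For (a), use (10), and Lemma 3.2 for invalid runs. For (b), use (21) and the maximal inequality for nonnegative supermartingales. For (c), note that $\mathsf E\exp(\mathsf Ey/2-y)\le1$ for any random variable $y\in[0,1]$. The rest of the argument takes place on $\Omega_0$.

*Step 3: the widths.* By (a), $\tau\le HL$ in every run. Hence $\eta\|g\|\le11BH$ and $\operatorname{tr}(\eta W)\le B^2H$. The increments $\Gamma_k=\log\det\Lambda_{k+1}-\log\det\Lambda_k$ therefore satisfy

$$
\sum_k\Gamma_k\le d\log(1+122KB^4H^2)\le Cd\ell .
$$

We also have

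$$
\eta^2\|g_k\|^2_{\Lambda_{k+1}^{-1}}\le\Gamma_k,\qquad \min(1,t_k)\le2\Gamma_k.\tag{22}
$$

The first bound follows from concavity of $\log\det$. The second follows from $\det(I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$.

Let $m=\sum_{n<\tau}b_n$, so that $m\le1+U$ and $\mathsf Em\le2$. By (6), a run in stage $j$ satisfies

$$
\sum_{n<\tau}b_nw_n^2\le2\varepsilon^2m+\min(9m,\ 64\bar\rho_j^2t_k).
$$

Since $L\le\bar\rho_j^2$, splitting on the event $\{U\le L\}$ gives

$$
\chi_k\le4\varepsilon^2+64\bar\rho_j^2\,\mathsf E_k\min(1,t_k)+C/K .
$$

Using (c), (22) and $K\varepsilon^2\le\bar\rho_j^2$, we obtain

$$
\sum_k\chi_k\le Cd\ell\,\bar\rho_j^2.\tag{23}
$$

*Step 4: induction on the stage.* Put $\rho_0=\bar\rho_0=0$, and suppose that the lemma holds for all stages below $j$. We claim that

$$
\sum_k\kappa_k\le Cd\ell\,\bar\rho_{j-1}^2.\tag{24}
$$

For $j=1$ this holds because $\delta=0$.

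For $j\ge2$, consider a valid run that stops, and let $y$ be the state selected from $\mathcal M(X_\tau)$. Then

$$
\delta_\tau\le h^*(y)-(Q-w)(y)\le2w(y).
$$

Let $\chi',\mu'$ refer to the run in stage $j-1$ that starts at $y$. Stopping is not allowed at $y$. So that run either continues from $y$, in which case $\chi'\ge w(y)^2$, or raises an alarm at once, in which case $\mu'\ge108$. In both cases $\delta_\tau^2\le4(\chi'+\mu')$. The induction hypothesis and (c) give (24).

*Step 5: induction on the episode.* Let $V_k=\|\tilde\theta_k\|^2_{\Lambda_k}$, so that $V_1\le1$. Expanding (8) gives, for a valid run,

$$
V_{k+1}+q_k=V_k+Z_k+\eta^2\|g_k\|^2_{\Lambda_{k+1}^{-1}} .
$$

Suppose that the runs in episodes $1,\dots,k$ are valid. Sum this identity, and use (a), (b) and (22)–(24). For an absolute constant $C_0\ge1$ that does not depend on $\lambda$,

$$
V_{k+1}+\sum_{i\le k}\Big(q_i+\frac{\eta\mu_i}8\Big)\le C_0\Big(d\ell+\eta KH\varepsilon^2+\lambda\,d\ell\,\rho_j^2+\lambda^{-1}d\ell\,\rho_{j-1}^2\Big).
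$$

Take $\lambda=1/(2C_0d\ell)$ and $C_3\ge4C_0$. By (9), the right side is at most $(\frac14+\frac12+\frac18)\rho_j^2$. So the next run is valid. The case $k=K$, together with (23) and (24), gives the three stated bounds. ∎

### Proof of Lemma 4.3

For $n<\tau$,

$$
c(X_n)=a_n^*+h_n^*-h^*_{n+1}+\xi_{n+1}.
$$

At a stop, $c_s(X_\tau)=\bar c_s(X_\tau)-\min_{\mathcal M(X_\tau)}h^*$. After an alarm, the expected remaining cost exceeds $h^*(X_\tau)$ by at most $2$. Adding these relations over the runs of an episode proves the first claim.

The bound $\mathcal R\le C(1+U)$ is immediate. For $g^{(1)}$, write $D_{n+1}=c(X_n)-a_n+h_{n+1}-h_n$ and sum by parts. The weights are monotone and bounded, and $a\le3\phi$, so $|g^{(1)}|\le C(1+U)$.

Now consider a valid run. By Lemma 4.1, $\mathsf E\mathsf A\le\mu/108+C/K$.

The state $X_0$ minimizes $\underline h$ over the menu. By Lemma 3.1 (ii), the first term of $\mathcal R$ is therefore at most $3(1-\phi_0)w_0+\phi_0\delta_0$. If there is no alarm at time zero, this is at most $3\sqrt\chi+\sqrt\kappa$. If there is one, the term is at most $2\mathsf A$.

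Next, $a_n^*=D_{n+1}-\xi_{n+1}+a_n+u_n-u_{n+1}$. Multiply by $\omega_n\ge1$ and sum by parts:

$$
\sum_{n<\tau}a_n^*\le\sum_{n<\tau}\omega_n(D_{n+1}-\xi_{n+1}+a_n)+\Big(u_0+\frac1L\sum_{n<\tau}D_{n+1}^2u_{n+1}\Big)-\omega_\tau u_\tau .
$$

The terms are bounded as follows.

- The first basis function equals one, so $\sum_{n<\tau}\omega_nD_{n+1}\le g^{(1)}+108\mathsf A$.
- The sum involving $\xi$ has mean zero.
- For $n<\tau$ we have $a_n=\phi_nw_n\le b_nw_n$. Since $\mathsf E\sum_{n<\tau}b_n\le2$, this gives $\mathsf E\sum_{n<\tau}\omega_na_n\le2\sqrt{2\chi}$.
- The large parenthesis is at most $\sqrt{3S}$, by Cauchy–Schwarz and Lemma 4.1 (i).
- At a stop, $(\bar c_s-h^*)(X_\tau)-\omega_\tau u_\tau=\delta_\tau-(\omega_\tau-1)u_\tau$. This is at most $3\delta_\tau$ by (15), and $\mathsf E[\mathsf T\delta_\tau]\le\sqrt\kappa$. Without a stop, $-\omega_\tau u_\tau\le9\mathsf A$.

Adding these bounds proves (11).

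Under the conditions of Theorem 3.3 (ii), we have $\delta=p=0$ and

$$
\mathsf E\mathcal R=\mathsf E\sum_nI_n\big[(1-\phi_n)a_n^*+\phi_nu_n\big]+2\,\mathsf E\mathsf A .
$$

Where $\phi>0$ we have $u=(c_s-Q^*)^+$. Both this quantity and $a^*$ are either zero or at least $\Delta$. So the bracket is at most $\Delta^{-1}[(1-\phi)a^{*2}+\phi u^2]$.

Since $u$ lies between $0$ and $e$, we have $(a-a^*)^2=(e-u)^2\le e^2-u^2$. With Lemma 3.1, this gives

$$
(1-\phi)a^{*2}+\phi u^2\le2(1-\phi)a^2+2s+3\phi u^2\le2s+5\phi(1-\phi)w^2 .
$$

The definition of $S$ and (20) now give (12). ∎

### Proof of Theorem 3.4

In all three constructions each stage has a state $\star$, at which $c=-1$ and stopping is not allowed. From $\star$ the chain moves to $\partial$. Unspecified costs are zero, and unspecified transition probability goes to $\partial$.

(i) Let $r=d-2$, $\alpha=1/(8\sqrt K)$ and $\varsigma\in\{\pm1\}^r$. The initial menu is $\{\pm1\}^r$, where stopping is not allowed. From $x$ the chain moves to $\star$ with probability $\frac12+\alpha\varsigma^\top x$, which lies in $[\frac38,\frac58]$. Assumption A3 holds with $\psi(x)=(1,x/\sqrt r,0)$ and $\psi(\star)=(1,0,1)$.

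Each coordinate with $x_i\ne\varsigma_i$ costs $2\alpha$. Changing one coordinate of $\varsigma$ changes the law of the whole history by at most $18K\alpha^2$ in relative entropy. By Pinsker's inequality, the total variation distance is at most $3/8$. For uniformly random $\varsigma$, each coordinate is therefore wrong with probability at least $1/4$ in each episode. The regret, averaged over $\varsigma$, is at least $Kr\alpha/2$.

(ii) Present the states $i=1,\dots,r$ cyclically, with $c_s=-1/2$. The basis vector of state $i$ is $(1,\mathbf e_i,0)$, where $\mathbf e_i$ is the $i$th unit vector. From $i$ the chain moves to $\star$ with probability $\frac12+\alpha\varsigma_i$, where now $\alpha=\sqrt{r/K}/16$.

Each state appears at most $2K/r$ times, and a wrong decision costs $\alpha$. The argument of (i) gives regret at least $K\alpha/4$.

(iii) Put $\gamma=4\sqrt{J\log d/d}\le1/9$ and $m=d^{2J}$. Hoeffding's inequality for random sign vectors gives unit vectors $v_1,\dots,v_m\in\mathbb R^{d-3}$ with $|v_i^\top v_l|\le\gamma$ for $i\ne l$. Define

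$$
\pi(i,l)=\frac{v_i^\top v_l+2\gamma}{1+2\gamma},\qquad \pi(0,l)=1 .
$$

Then $\pi(l,l)=1$. For distinct nonzero labels, $(1+2\gamma)\pi(i,l)\in[\gamma,3\gamma]$.

Fix a hidden label $l^*$. Each stage contains the pairs $(i,l)$ with $0\le i\le m$, $1\le l\le m$ and $i\ne l$. Stopping is not allowed at a pair. Stages $j\ge2$ also contain states $[l]$. At $[l]$ stopping is free, and the menu consists of the pairs $(l,l')$ of the next stage. The transitions from a pair $(i,l)$ are as follows.

- If $l=l^*$ or the stage is $1$, move to $\star$ with probability $\pi(i,l)\pi(l,l^*)$.
- Otherwise move to $[l]$ with probability $\pi(i,l)$.

The initial menu consists of the pairs $(0,l)$ of stage $J$.

Since $9\gamma\le1$, we have $\pi(l,l')\pi(l',l^*)\le\pi(l,l^*)$ for $l'\ne l$, with equality when $l'=l^*$. Induction on the stage gives

$$
Q^*(i,l)=-\pi(i,l)\pi(l,l^*),\qquad Q^*([l])=0,\qquad h^*([l])=-\pi(l,l^*)\quad(l\ne l^*).
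$$

So A3 holds with the following basis, which does not depend on $l^*$:

$$
\psi(i,l)=\big(1,\ \pi(i,l)v_l,\ \pi(i,l),\ 0\big),\qquad \psi([l])=(1,0,0,0),\qquad \psi(\star)=(1,0,0,1).
$$

The optimal cost of an episode is $-1$.

Draw $l^*$ uniformly. Couple this problem with a null problem in which no label is special and $\star$ is never reached. The two histories agree until the learner selects a pair ending in $l^*$, or another pair of stage $1$ moves to $\star$.

In the null problem the learner selects at most $JK$ pairs, independently of $l^*$. So the first event has probability at most $JK/m\le1/4$. The second has probability at most $(3\gamma)^J$ in each episode, and $K(3\gamma)^J\le1/4$.

With probability at least $1/2$, the learner therefore never reaches $\star$. Hence $\operatorname{Reg}(K)\ge K/2$ for some $l^*$. ∎
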